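# TRACKING POOLED PCA BEYOND THE OJA RATE HAS A SHARP MEMORY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-pass algorithm inherits a summary of old data and must reproduce, after each new observation, the principal subspace of everything observed so far. How accurately can it do this with $S$ memory states? We determine the answer up to constant factors, for every $S$ at most polynomial in the total sample size $N$. The model is an isotropic Gaussian spike of fixed dimension $d$ and rank $r$, with known eigenvalues and comparable old and new sample sizes. Put $p=r(d-r)$ and $q=d(d+1)/2-1$. Warm-started Oja with stochastic rounding reaches expected squared projector discrepancy $O(N^{-2})$ with order $N^{3p/2}$ states, and that many are necessary. Additional memory then gains at most a constant factor over a long plateau: discrepancy $o(N^{-2})$ is attainable if and only if $S/N^{p+q/2}\to\infty$. For rank one, the plateau runs from $\frac32(d-1)\log_2N$ to $\frac14(d-1)(d+6)\log_2N$ bits. Past it, the optimal discrepancy has order $N^{-1}(N^p/S)^{2/q}$. The same curve governs excess Bayes risk over pooled PCA. The lower bounds allow batch access to the old data, arbitrary time-varying updates, and free randomness. Their main tool is a Calderón–Zygmund weak-type inequality, applied to the information lost at each update.

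## 1 INTRODUCTION

How much closer to pooled PCA could a streaming method get if it remembered more? Anonymous (2026), the source paper for this work, shows that very little memory is needed for first-order agreement. In a rank-one Gaussian spike, Oja's update (Oja, 1982), started at the historical principal component, follows pooled PCA at every prefix with expected squared discrepancy $o(N^{-1})$. Its Corollary 3.3 gives $O(N^{-2}\log N)$ in fixed dimension. At the other extreme, the full scatter matrix gives discrepancy zero. One might expect steady improvement between these extremes.

We show that the improvement stalls at order $N^{-2}$, and we locate both ends of the stall. Memory is measured by the number of states, since a single unrestricted real register can encode a whole dataset. Up to a threshold of $N^{3p/2}$ states, accuracy is limited by arithmetic precision. After that it is limited by the blocks of the scatter matrix that Oja ignores. Those blocks need only be known to a small constant relative error in order to gain a large constant factor. However, *maintaining* them to that accuracy multiplies the state count by $\sqrt N$ per coordinate.

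Several ingredients have precedents. Stochastically rounded Oja is analyzed by Dasgupta et al. (2025). Accumulation of mean-square distortion along a chain of compressions is due to Yang et al. (2017), and Wu et al. (2026) bound information accumulation under a state constraint in mean estimation. The contribution here is the complete memory–accuracy curve for the pooled PCA path, and especially its behavior at and beyond second order.

**Contributions.** In the fixed-dimensional, known-spectrum, balanced model of Section 2, we prove the following.

1. **A barrier at the Oja rate.** Every algorithm with $O(N^{p+q/2})$ states has discrepancy $\Omega(N^{-2})$ at some prefix, and the threshold is sharp (Corollary 3.2).
2. **The whole tradeoff.** Upper and lower bounds match, with no logarithmic gap, for every polynomial state budget. They also give the optimal excess Bayes risk (Theorem 3.1).
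3. **Optimal algorithms at every rank.** Rounded Oja is order-optimal for $CN^p\le S\le N^{p+q/2}$. An anisotropically rounded scatter matrix is order-optimal for larger polynomial budgets (Section 5). Without rounding, the first result gives the fixed-dimensional equal-gap top-$r$ projector comparison that the source paper leaves open.

### 1.1 Paper organization

Section 2 fixes the model and Section 3 states the tradeoff. Section 4 explains the lower bound and Section 5 gives the algorithms. Sections 6 and 7 cover prior work and scope. The proofs are in Appendices A to E.

## 2 WARM-STARTED STREAMING PCA WITH FINITE MEMORY

### 2.1 Model and pooled path

Fix integers $1\le r<d$, numbers $\sigma^2,\Delta>0$, and $\rho\in(0,1/2]$. Let $\mathcal G$ be the set of rank-$r$ orthogonal projectors on $\mathbb R^d$. Draw $P$ from the invariant probability measure on $\mathcal G$. Given $P$, the historical observations $Y_1,\dots,Y_\nu$ and the new observations $X_1,\dots,X_n$ are independent with law $N(0,\Sigma_P)$, where

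$$\Sigma_P=\sigma^2I+\Delta P,\qquad N=\nu+n,\qquad \min(\nu,n)\ge\rho N .$$

The case $r=1$ is the model of the source paper. For $0\le k\le n$, put

$$m_k=\nu+k,\qquad T_k=\sum_{j\le\nu}Y_jY_j^\top+\sum_{i\le k}X_iX_i^\top,\qquad Q_k=\operatorname{Top}(T_k).$$

Here $\operatorname{Top}$ is the projector onto $r$ leading eigenvectors, with ties broken measurably. Thus $Q_k$ is pooled PCA at prefix $k$.

All matrix norms are Frobenius norms, and $[A,B]=AB-BA$. Let $\mathcal H$ be the space of traceless symmetric matrices, and let $H^\circ=H-(\operatorname{tr}H/d)I$. The map

$$\pi_PH=PH(I-P)+(I-P)HP$$

is the orthogonal projection onto the tangent space $\mathcal T_P\subset\mathcal H$ of $\mathcal G$. The two relevant dimensions are

$$p=\dim\mathcal T_P=r(d-r),\qquad q=\dim\mathcal H=\tfrac12d(d+1)-1>p .$$

We write $\mathbb E_P$ and $\mathbb P_P$ when conditioning on $P$. Constants $c,C>0$ depend only on $(d,r,\sigma^2,\Delta,\rho)$ unless stated otherwise, and $N$ is always sufficiently large.

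### 2.2 Algorithms and three criteria

An **$S$-state algorithm** has states $M_k\in\{1,\dots,S\}$ and outputs $\widehat P_k\in\mathcal G$ given by

$$M_0=F_0(Y_{1:\nu},\omega),\qquad M_k=F_k(M_{k-1},X_k,\omega),\qquad \widehat P_k=g_k(M_k,\omega).$$

The seed $\omega$ is independent of $P$ and the data. The maps are arbitrary measurable functions and may depend on $\nu$, $n$ and the spectral parameters. Only the state is charged, at $\log_2S$ bits. In particular, the historical summary need not be a principal component.

Taking infima over $S$-state algorithms, define

$$\begin{aligned}
\mathcal E^-(S)&=\inf\ \max_{k\le n}\mathbb E\|\widehat P_k-Q_k\|^2,\\
\mathcal E^+(S)&=\inf\ \mathbb E\max_{k\le n}\|\widehat P_k-Q_k\|^2,\\
\mathcal R(S)&=\inf\ \max_{k\le n}\big\{\mathbb E\|\widehat P_k-P\|^2-\mathbb E\|Q_k-P\|^2\big\}.
\end{aligned}$$

The second is the source paper's criterion, and the first is weaker. The third is excess risk, and does not explicitly ask the algorithm to imitate PCA.

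## 3 THE MEMORY–ACCURACY CURVE

Define $\psi_N(S)$ by Table 1. Adjacent formulas agree at their common endpoint.

**Table 1:** Optimal order of the squared discrepancy.

| State budget | $\psi_N(S)$ | Attained by |
|---|---|---|
| $1\le S\le N^{p/2}$ | $S^{-2/p}$ | frozen, quantized historical PCA |
| $N^{p/2}\le S\le N^p$ | $N^{-1}$ | the same |
| $N^p\le S\le N^{3p/2}$ | $NS^{-2/p}$ | rounded Oja, once $S\ge CN^p$ |
| $N^{3p/2}\le S\le N^{p+q/2}$ | $N^{-2}$ | rounded Oja |
| $S\ge N^{p+q/2}$ | $N^{-1}(N^p/S)^{2/q}$ | rounded scatter matrix, once $S\ge CN^{p+q/2}$ |

**Theorem 3.1 (Optimal finite-memory tracking).** *In the model of Section 2, fix $K<\infty$. There are $c,C,N_0$, depending only on $(d,r,\sigma^2,\Delta,\rho,K)$, such that for all $N\ge N_0$ and all integers $1\le S\le N^K$, each of $\mathcal E^-(S)$, $\mathcal E^+(S)$ and $\mathcal R(S)$ lies in $[c\,\psi_N(S),\,C\psi_N(S)]$.*

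The tracking upper bounds hold conditionally on every $P$ and use only fresh coins at each step. Hence the tracking conclusions are unchanged if the average over $P$ is replaced by a supremum.

**Corollary 3.2 (The two ends of the plateau).** *In the same model, let $S_N$ be any sequence of state budgets. For each of the three criteria:*

1. *the value is $O(N^{-2})$ if and only if $\liminf S_N/N^{3p/2}>0$;*
2. *the value is $o(N^{-2})$ if and only if $S_N/N^{p+q/2}\to\infty$.*

For $r=1$, the thresholds are $\frac32(d-1)\log_2N$ and $\frac14(d-1)(d+6)\log_2N$ bits. In the source paper's numerical example, where $d=8$, they are $10.5\log_2N$ and $24.5\log_2N$. Across that whole interval, no algorithm improves on rounded Oja by more than a constant factor.

### 3.1 Statistical payoff

Pooled PCA is the Bayes estimator among projectors (Lemma A.2), so $\mathcal R(S)$ is the statistical price of limited memory. Excess risk of order $N^{-2}$ is the scale of second-order efficiency and deficiency (Hodges & Lehmann, 1970; Efron, 1975). In rank one, Corollary 3.2 says that making this excess bounded on the $N^{-2}$ scale requires a coefficient of $\log N$ that is linear in $d$. Making it vanish requires a coefficient that is quadratic in $d$.

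## 4 WHY THE PLATEAU OCCURS

We first give the informal count behind the theorem. Suppose the discrepancy must be at most $\delta/N$ in norm. An error $D$ in the stored scatter matrix moves the pooled subspace $Q$ by about $\pi_QD/(\Delta N)$. Future observations perturb $Q$ by order $N^{-1/2}$ in every tangent direction. The state must therefore determine the tangent part of the scatter matrix to within $\delta$, and its remaining traceless part to within $\delta\sqrt N$.

The remaining part fluctuates on the scale $\sqrt N$. It can be ignored when $\delta$ is large, but not when $\delta$ is small. Since order $N$ rounding errors accumulate, the grid spacings must be $\delta/\sqrt N$ and $\delta$, respectively. The state must also locate $P$ to within $N^{-1/2}$. For small $\delta$, this suggests the count

$$N^{p/2}\cdot(N/\delta)^p\cdot(\sqrt N/\delta)^{q-p}=N^{p+q/2}\delta^{-q}.$$

Two propositions make this count valid for arbitrary algorithms. Both concern a fixed value of the seed. Write $\varepsilon_k=\mathbb E\|\widehat P_k-Q_k\|^2$.

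**Proposition 4.1 (Tracking forces reconstruction).** *Consider a deterministic algorithm and a prefix $k\le n/2$. Draw $T'$ from the conditional law of $T_k$ given $M_k$, with $P$ integrated out, and conditionally independently of $P$ and the data given $M_k$. Then $D=(T_k-T')^\circ$ satisfies*

$$\mathbb E\|\pi_PD\|^2+N^{-1}\mathbb E\|D\|^2\le CN^2\big(\varepsilon_k+\varepsilon_n+e^{-N^{1/4}}\big).$$

For the second proposition, fix $P$ and let $\mathcal V$ be either $\mathcal T_P$ or $\mathcal H$, with dimension $a$. Put

$$B=8q+32,\qquad L=\lfloor n/(2B)\rfloor .$$

Let $U_j$ be the orthogonal projection of $T_{jB}-m_{jB}\Sigma_P$ onto $\mathcal V$, and let $Z_j=\mathbb E_P[U_j\mid M_{jB}]$.

**Proposition 4.2 (States needed to maintain a sum).** *There are constants $\theta,c>0$ with the following property. Consider a deterministic algorithm, an invertible linear map $\Lambda$ on $\mathcal V$, and sets of states $\mathcal S_1,\dots,\mathcal S_L$. Suppose*

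$$\mathbb E_P\|U_L-Z_L\|^2\le\theta L,\qquad \mathbb E_P\|\Lambda(U_L-Z_L)\|^2\le L,\qquad \sum_{j=1}^L\mathbb P_P(M_{jB}\notin\mathcal S_j)\le\theta L .$$

*Then*

$$\frac1L\sum_{j=1}^L|\mathcal S_j|\ge c\,L^{a/2}\,|\det\Lambda| .$$

The difficulty is that the law of $Z_j$ is chosen by the algorithm. If it could be kept on a sparse set, rounding would be cheap. We show that the density just before rounding equals the density of an uncompressed walk, minus a parabolic singular integral of the rounding losses. Those losses are controlled only in total mass. A weak-type $(1,1)$ inequality turns that control into a lower bound on the density over half of a space–time box. This avoids any logarithmic loss and still works when the distortion is a small constant fraction of the total variance, as it is on the plateau.

## 5 ALGORITHMS THAT ATTAIN THE CURVE

*Unbiased rounding* of a real number means choosing one of its two neighboring grid points so as to preserve its mean.

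### 5.1 Rounded Oja

After a permutation of rows, every $R\in\mathcal G$ projects onto the column space of $\binom{I}{\Gamma}$ with all entries of $\Gamma$ in $[-1,1]$. To see this, choose a maximal $r\times r$ minor of a basis matrix and apply Cramer's rule. For $h$ the reciprocal of an integer, let $\operatorname{Round}_h(R)$ be the projector obtained by unbiased rounding of these entries to $h\mathbb Z$. It takes at most $Ch^{-p}$ values.

Using the source paper's step $\eta_k=1/(\Delta m_k-\sigma^2-\Delta)$, set

$$R_0=\operatorname{Round}_h(Q_0),\qquad R_k=\operatorname{Round}_h\big(\text{projector onto the range of }(I+\eta_kX_kX_k^\top)R_{k-1}\big).$$

**Proposition 5.1.** *For every $P$ and $h\le1/N$,*

$$\mathbb E_P\max_{k\le n}\|R_k-Q_k\|^2\le C(N^{-2}+Nh^2).$$

*The bound also holds with $h=0$, meaning no rounding.*

### 5.2 An anisotropically rounded scatter matrix

Fix $\delta\in(0,1]$ and $s=q-p+3$. Let $\mathcal N$ be an $N^{-1/2}$-net of $\mathcal G$ with at most $CN^{p/2}$ points. For each $Z\in\mathcal N$, fix orthonormal bases of $\mathcal T_Z$ and of its orthogonal complement in $\mathcal H$. At prefix $k$, proceed as follows.

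1. Form $A_0=T_0^\circ$, or $A_k=\widetilde A_{k-1}+(X_kX_k^\top)^\circ$ if $k\ge1$.
2. Choose $Z_k\in\mathcal N$ to minimize $\|A_k-m_k\Delta Z_k^\circ\|$. Let $\ell_k$ be the least positive integer for which this norm is at most $\ell_k\sqrt N$. If $\ell_k>\log N$, enter an absorbing failure state.
3. Round the coordinates of $A_k-m_k\Delta Z_k^\circ$ without bias. Use spacing $\delta\ell_k^s/\sqrt N$ in $\mathcal T_{Z_k}$ and spacing $\delta$ in its complement. Add back $m_k\Delta Z_k^\circ$ to obtain $\widetilde A_k$.
4. Store $Z_k$, $\ell_k$ and the grid coordinates. Output $\operatorname{Top}(\widetilde A_k)$.

The failure state outputs a fixed projector.

**Proposition 5.2.** *This algorithm has at most $CN^{p+q/2}\delta^{-q}$ states. For every $P$,*

$$\mathbb E_P\max_{k\le n}\|\widehat P_k-Q_k\|^2\le C\delta^2N^{-2}+Ce^{-c\log^2N}.$$

## 6 RELATED WORK

**Pooled comparisons.** The all-prefix criterion and the count-shifted step come from Anonymous (2026). That paper counts real registers, and its obstruction concerns scalar harmonic schedules with unequal gaps. Our lower bound covers every finite-state algorithm in the equal-gap model. Li & Song (2026) study higher-order online tracking from retained statistics.

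**Precision and memory in PCA.** Dasgupta et al. (2025) analyze Oja with stochastic rounding. Their bound for unbatched updates already contains a term proportional, up to a logarithm, to sample size times squared grid spacing. Their lower bounds concern representing an eigenvector on prescribed grids. Theorem 3.1 shows that the accumulated term $Nh^2$ is unavoidable in our model, whatever the encoding. Price & Xun (2024) and Garg et al. (2026) prove space lower bounds for adversarial PCA and sparse detection. Those are high-dimensional results about finding or detecting a signal.

**Finite-memory inference.** Berg et al. (2023) survey the subject, mainly for time-invariant machines. Braverman et al. (2020; 2021) treat time-varying machines for the coin problem. Hayashi & Tan (2016) determine the size of approximate sufficient statistics when the data are compressed once. Wu et al. (2026) study streaming mean estimation. They represent the state's score as a conditional mean and control compression loss by an entropy comparison. We also follow conditional means through the stream, but our target includes errors far below the statistical risk, where non-score coordinates become necessary.

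**Distortion accumulation and singular integrals.** The orthogonality identity (C.3) is the line-network case of Yang et al. (2017, Theorem 1). Their rate bound, Theorem 2, subtracts a term linear in the accumulated distortion and is tight as that distortion vanishes. Proposition 4.2 must handle distortion of order $N$. Lemma C.2 is a discrete-time instance of the classical theory of Calderón & Zygmund (1952) and Jones (1964), and we include its proof. Using such estimates to prevent concentration of a measure is in the spirit of De Philippis & Rindler (2016).

## 7 LIMITATIONS AND EXTENSIONS

The constants depend on $d$, so nothing is claimed for growing dimension. The upper bounds use known eigenvalues. The lower bounds remain valid when the eigenvalues are unknown, but may then not be tight. Unequal gaps and non-Gaussian observations are not covered.

The plateau is flat up to constant factors, and its exact height may vary along it. Accuracy at intermediate prefixes is used in the lower bound, so we do not determine the curve for the final prefix alone. Finally, temporary workspace within an update is not charged.

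## 8 CONCLUSION

In the balanced, fixed-dimensional Gaussian spike with known eigenvalues, the source paper's first-order comparison can be sharpened to order $N^{-2}$ at every rank. No further improvement in order is possible until the memory exceeds $N^{p+q/2}$ states. Beyond that point, the scatter matrix can be maintained at an order-optimal cost for every polynomially small error.

**Reproducibility statement.** The paper uses no simulations. Apart from standard probability inequalities, limit theorems and Fourier analysis, the appendices are self-contained.

## REFERENCES

Anonymous. Warm-started Oja matches pooled PCA to first order. Submission to ICLR 2027, 2026.

T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2023.

M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

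M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

A. P. Calderón and A. Zygmund. On the existence of certain singular integrals. *Acta Mathematica*, 88, 1952.

S. Dasgupta, S. Kumar, S. Pandey, and P. Sarkar. Low-precision streaming PCA. arXiv:2510.22440, 2025.

G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Annals of Mathematics*, 184, 2016.

B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics*, 3, 1975.

S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

M. Hayashi and V. Y. F. Tan. Minimum rates of approximate sufficient statistics. arXiv:1612.02542, 2016.

J. L. Hodges and E. L. Lehmann. Deficiency. *Annals of Mathematical Statistics*, 41, 1970.

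B. F. Jones. A class of singular integrals. *American Journal of Mathematics*, 86, 1964.

Z. Li and Y. Song. Higher-order equilibrium tracking for EM-compressible online estimation. arXiv:2605.08864, 2026.

E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15, 1982.

E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

Y. Yang, P. Grover, and S. Kar. Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling. *IEEE Transactions on Information Theory*, 63, 2017. arXiv:1601.06224.

## A GEOMETRY, CONCENTRATION, AND THE POSTERIOR

### A.1 Deterministic facts

The manifold $\mathcal G$ is compact, homogeneous and $p$-dimensional. A ball of radius $t\le1$ has invariant measure between $ct^p$ and $Ct^p$. For each $S\ge1$, some set of at most $S$ points has covering radius at most $CS^{-1/p}$.

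For $P,R\in\mathcal G$ and symmetric $H$,

$$\|\pi_PH\|=\|[H,P]\|,\qquad \|\pi_PH-\pi_RH\|\le C\|H\|\|P-R\|,\qquad \|(P-R)-\pi_RP\|\le\|P-R\|^2. \tag{A.1}$$

For the last bound, $E=P-R$ satisfies $E=RE+ER+E^2$. Its diagonal blocks relative to $R$ therefore agree with those of $E^2$ up to sign, while $\pi_RE=\pi_RP$.

For $t>0$ and $b\in\mathbb R$, the projector $Q=\operatorname{Top}(bI+tP+H)$ satisfies

$$\|Q-P\|\le C\|H\|/t,\qquad \|Q-P-\pi_PH/t\|\le C\|H\|^2/t^2. \tag{A.2}$$

For small $\|H\|/t$, this is Taylor's theorem for an isolated spectral projector. Otherwise it follows from boundedness of $\mathcal G$.

Let $A$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $R$ be any top-$r$ projector of $A$. Put $\gamma=\lambda_r-\lambda_{r+1}$. In an eigenbasis adapted to $R$,

$$\sum_{i\le r}(1-P_{ii})=\sum_{i>r}P_{ii}=\tfrac12\|P-R\|^2 .$$

Hence

$$\gamma\|P-R\|^2\le2\operatorname{tr}\{A(R-P)\}\le(\lambda_1-\lambda_d)\|P-R\|^2. \tag{A.3}$$

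The entries of $[A,P]$ are $(\lambda_i-\lambda_j)P_{ij}$, so $\|[A,P]\|\ge\gamma\|\pi_RP\|$. With (A.1), this gives

$$\gamma\|P-R\|\le2\|[A,P]\|\qquad\text{whenever }\|P-R\|\le\tfrac12. \tag{A.4}$$

### A.2 Concentration and posterior bounds

Let $W=\max_{k\le n}\|T_k-m_k\Sigma_P\|$. The maximal Bernstein inequality, applied entrywise, gives

$$\mathbb P_P(W>t\sqrt N)\le Ce^{-c\min(t^2,\,t\sqrt N)}. \tag{A.5}$$

Every fixed moment of $W/\sqrt N$ is thus bounded. By (A.2),

$$\|Q_k-P\|\le CW/N,\qquad \|m_k(Q_k-P)-\pi_PT_k/\Delta\|\le CW^2/N. \tag{A.6}$$

At prefix $k$, call a symmetric matrix $T$ **regular** if $\|T-m_k\Sigma_{\operatorname{Top}(T)}\|\le N^{2/3}$. By (A.5) and (A.6), $T_k$ fails to be regular with probability at most $Ce^{-cN^{1/3}}$.

The posterior of $P$ given all data through prefix $k$ depends only on $T_k$. Its density is proportional to $\exp\{\kappa\operatorname{tr}(T_kP)\}$, where $\kappa=\Delta/\{2\sigma^2(\sigma^2+\Delta)\}$.

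**Lemma A.1.** *Let $T$ be regular and $R=\operatorname{Top}(T)$. The posterior density given $T_k=T$ is at least $cN^{p/2}$ on $\{\|P-R\|\le2N^{-1/2}\}$. Moreover, $\mathbb E[\|P-R\|^2\mid T_k=T]\le C/N$.*

*Proof.* Regularity gives $\gamma\ge cN$ and $\lambda_1-\lambda_d\le CN$. By (A.3), the unnormalized density $\exp\{-\kappa\operatorname{tr}T(R-P)\}$ lies between $e^{-CN\|P-R\|^2}$ and $e^{-cN\|P-R\|^2}$. The volume bounds show that its integral has order $N^{-p/2}$. Its integral against $\|P-R\|^2$ is at most $CN^{-p/2-1}$. ∎

**Lemma A.2 (Excess risk and tracking).** *For every algorithm, prefix $k$, and fixed $A>0$,*

$$\tfrac12\mathbb E\|\widehat P_k-Q_k\|^2-C_AN^{-A}\le\mathbb E\|\widehat P_k-P\|^2-\mathbb E\|Q_k-P\|^2\le\mathbb E\|\widehat P_k-Q_k\|^2 .$$

*The middle expression is nonnegative.*

*Proof.* Let $\Pi=\mathbb E[P\mid T_k]$, and work in an eigenbasis of $T_k$. Invariance under coordinate sign changes makes $\Pi$ diagonal. Pair each $P$ with its image under the transposition of coordinates $i$ and $j$. If $\lambda_i\ge\lambda_j$, the member of the pair with larger $P_{ii}$ has at least as large a posterior density. Hence $\Pi_{ii}\ge\Pi_{jj}$, and $Q_k$ is a top-$r$ projector of $\Pi$.

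The middle expression equals $2\mathbb E\operatorname{tr}\{\Pi(Q_k-\widehat P_k)\}$. The eigenvalues of $\Pi$ lie in $[0,1]$, so (A.3) gives nonnegativity and the upper bound. The eigengap of $\Pi$ is at least $1/2$ when $\|\Pi-Q_k\|\le1/4$. By Jensen's inequality, Markov's inequality and (A.6), this condition fails with probability at most $C_AN^{-A}$. The lower bound follows from (A.3). ∎

## B PROOF OF THE RECONSTRUCTION BOUND

### B.1 Future data reveal every traceless direction

**Lemma B.1.** *Let $k\le n/2$, let $T$ be regular at prefix $k$, and put $R=\operatorname{Top}(T)$. Suppose $\|P-R\|\le N^{-1/2}$. Let $T^+$ be the scatter matrix of $n-k$ independent $N(0,\Sigma_P)$ observations, and put $Q=\operatorname{Top}(T+T^+)$. With $C_1=2\|\Sigma_P\|$, every $D\in\mathcal H$ satisfies*

$$\mathbb E\big[\|[D,Q]\|^2;\ \|T^+\|\le C_1N\big]\ge c\big(\|\pi_RD\|^2+\|D\|^2/N\big).$$

*Proof.* By (A.1), it suffices to prove the bound with $\pi_P$ in place of $\pi_R$. Suppose it fails. Then there is a sequence of instances with $N\to\infty$, normalized by $\|\pi_PD\|^2+\|D\|^2/N=1$, along which the left side tends to zero. Rotate the instances so that $P$ is fixed.

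Regularity gives $\|T+T^+-N\Sigma_P\|=O_{\mathbb P}(N^{2/3})$. Also,

$$\|\pi_PT\|=\|[T,P-R]\|\le C\sqrt N .$$

Equation (A.2) therefore yields

$$\sqrt N(Q-P)=\frac{\pi_PT+\pi_PT^+}{\Delta\sqrt N}+O_{\mathbb P}(N^{-1/6}).$$

Since $n-k\ge\rho N/2$, the central limit theorem shows that, along a subsequence, this converges in law to a Gaussian $G$ with full support on $\mathcal T_P$.

Write $D=b+A$ with $b=\pi_PD$, so that $[A,P]=0$. Along a further subsequence, $b\to b_\infty$ and $A/\sqrt N\to A_\infty$, where $\|b_\infty\|^2+\|A_\infty\|^2=1$. Then

$$[D,Q]=[b,P]+[b,Q-P]+[A,Q-P]\ \Longrightarrow\ [b_\infty,P]+[A_\infty,G].$$

The event $\|T^+\|\le C_1N$ has probability tending to one. By Fatou's lemma, the limit vanishes almost surely. Full support of $G$ forces $b_\infty=0$, and forces $A_\infty$ to commute with all of $\mathcal T_P$.

In blocks, $A_\infty=\operatorname{diag}(A_1,A_2)$ with $A_1\Gamma=\Gamma A_2$ for every $r\times(d-r)$ matrix $\Gamma$. Taking $\Gamma$ of rank one shows that $A_\infty$ is a multiple of $I$. It is traceless, hence zero. This contradicts the normalization. ∎

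### B.2 Proof of Proposition 4.1

Write $M=M_k$, $T=T_k$, $R=\operatorname{Top}(T)$ and $R'=\operatorname{Top}(T')$. The pairs $(M,T)$ and $(M,T')$ have the same law. Comparing both projectors with $g_k(M)$ gives

$$\mathbb E\|R-R'\|^2\le4\varepsilon_k. \tag{B.1}$$

Given $(M,T)$, the future data $x=X_{k+1:n}$ have the posterior predictive law $\mu_T$, which depends only on $T$. The final output is a function $\Phi(M,x)$. Define

$$\operatorname{err}(M,T)=\int\|\Phi(M,x)-\operatorname{Top}(T+T^+(x))\|^2\,\mu_T(dx).$$

Both $\operatorname{err}(M,T)$ and $\operatorname{err}(M,T')$ have expectation $\varepsilon_n$. We bound

$$J=\|\pi_RD\|^2+\|D\|^2/N$$

in three cases.

**Both matrices regular, and $\|R-R'\|\le N^{-1/2}$.** Let $\bar\mu$ be the law of the future data when the parameter is uniform on the ball of radius $N^{-1/2}$ around $R$. Lemma A.1 gives $\mu_T\ge c\bar\mu$ and $\mu_{T'}\ge c\bar\mu$. Put $Q=\operatorname{Top}(T+T^+)$ and $Q'=\operatorname{Top}(T'+T^+)$. Comparing both with $\Phi(M,x)$ gives

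$$\int\|Q-Q'\|^2\,d\bar\mu\le C\{\operatorname{err}(M,T)+\operatorname{err}(M,T')\}.$$

Each spectral projector commutes with its own matrix, so

$$[D,Q]=-[T'+T^+,\,Q-Q'].$$

When $\|T^+\|\le C_1N$, this has norm at most $CN\|Q-Q'\|$. Averaging Lemma B.1 over the ball gives

$$J\le CN^2\{\operatorname{err}(M,T)+\operatorname{err}(M,T')\}.$$

**Both matrices regular, and $\|R-R'\|>N^{-1/2}$.** Here

$$\|\pi_RD\|=\|[T',R-R']\|\le CN\|R-R'\|,\qquad \|D\|\le CN\|R-R'\|+2N^{2/3}.$$

Since $1<N\|R-R'\|^2$, these imply $J\le CN^2\|R-R'\|^2$.

**At least one matrix irregular.** This event has probability at most $Ce^{-cN^{1/3}}$, and $\mathbb E\|D\|^4\le CN^4$. By Cauchy–Schwarz, it contributes at most $e^{-N^{1/4}}$ to $\mathbb E\|D\|^2$.

Combining the cases with (B.1) gives $\mathbb EJ\le CN^2(\varepsilon_k+\varepsilon_n+e^{-N^{1/4}})$. Finally, (A.1) gives

$$\|\pi_PD\|^2\le2\|\pi_RD\|^2+C\|D\|^2\|P-R\|^2 .$$

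Given $(M,T,T')$, the law of $P$ is its posterior given $T$. For regular $T$, Lemma A.1 bounds the conditional mean of the right side by $CJ$. Irregular $T$ is covered by the third case. ∎

## C PROOF OF THE COUNTING BOUND

Throughout this appendix $P$ is fixed, and expectations are conditional on it. Identify $\mathcal V$ isometrically with $\mathbb R^a$. Rotation invariance makes all constants independent of $P$. The increments $\zeta_j=U_j-U_{j-1}$ are independent and identically distributed. Each is a sum of $B$ centered single-observation terms.

### C.1 Kernel estimates

**Lemma C.1.** *The sum $\zeta_1+\dots+\zeta_t$ has a density $\varphi_t$ with bounded continuous derivatives through order four. Write $\varphi=\varphi_1$.*

1. *For $t\ge1$, $|\alpha|\le4$ and $i\in\{0,1\}$,*
$$\int|x|^i|\partial^\alpha\varphi_t|\,dx\le Ct^{(i-|\alpha|)/2},\qquad \|\partial^\alpha\varphi_t\|_\infty\le C .$$
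2. *For each fixed $A$ and all large $t$, $\varphi_t(x)\ge c_At^{-a/2}$ on $|x|\le A\sqrt t$.*
3. *For all $\xi$, $|\xi|^2|\widehat\varphi(\xi)|\le C(1-|\widehat\varphi(\xi)|)$.*

*Proof.* Let $\chi$ be the characteristic function of one centered observation term. For $\xi\in\mathcal V$, let $u_l$ be the eigenvalues of $\Sigma_P^{1/2}\xi\Sigma_P^{1/2}$. The formula for Gaussian quadratic forms gives

$$|\chi(\xi)|=\prod_l(1+4u_l^2)^{-1/4}\le(1+c|\xi|^2)^{-1/4}.$$

Since $\widehat\varphi=\chi^B$ and $B\ge4$, part 3 follows.

Put $m=Bt$. The sum divided by $\sqrt m$ has characteristic function $\chi(\xi/\sqrt m)^m$. First derivatives of $\chi(\xi/\sqrt m)$ are $O(|\xi|/m)$ by centering, and its higher derivatives of fixed order are $O(1/m)$. Every derivative of $\chi(\xi/\sqrt m)^m$ of order at most $a+2$ is therefore bounded by

$$C(1+|\xi|)^{a+2}|\chi(\xi/\sqrt m)|^{m-a-2}\le C(1+|\xi|)^{a+2}(1+c|\xi|^2/B)^{-B/8}.$$

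Here we used $m-a-2\ge m/2$ and the monotonicity of $(1+u/m)^m$ in $m$. Because $B\ge8a+32$, the bound is integrable against $(1+|\xi|)^4$.

By Fourier inversion, the normalized density and its derivatives through order four are bounded by $C(1+|x|)^{-a-2}$. Rescaling proves part 1. Dominated convergence shows that the normalized densities converge uniformly to a nondegenerate Gaussian density. This proves part 2. ∎

### C.2 A weak-type inequality

Equip $\mathbb Z\times\mathbb R^a$ with counting measure times Lebesgue measure, denoted $|\cdot|$. Fix indices $\alpha,\beta\le a$. Put $K_t=\partial_\alpha\partial_\beta\varphi_t$ for $t\ge1$ and $K_t=0$ otherwise. For a finite signed measure $\mathfrak m$, define

$$\mathcal K\mathfrak m(t,x)=\int K_{t-s}(x-y)\,\mathfrak m(ds,dy).$$

**Lemma C.2.** *For every $\lambda>0$, $\ |\{|\mathcal K\mathfrak m|>\lambda\}|\le C\|\mathfrak m\|_{\mathrm{TV}}/\lambda$.*

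*Proof.* Take Fourier transforms in $x$. By part 3 of Lemma C.1,

$$\sum_{t\ge1}|\widehat K_t(\xi)|\le\frac{|\xi|^2|\widehat\varphi(\xi)|}{1-|\widehat\varphi(\xi)|}\le C\qquad(\xi\ne0).$$

Young's inequality in $t$ and Plancherel's theorem show that $\mathcal K$ is bounded on $L^2$. Part 1 gives

$$\|K_t\|_1\le\frac Ct,\quad \int|x||K_t|\le\frac C{t^{1/2}},\quad \|\nabla K_t\|_1\le\frac C{t^{3/2}},\quad \|K_{t+1}-K_t\|_1\le\frac C{t^2}. \tag{C.1}$$

The last bound follows by Taylor expansion of $K_{t+1}(x)=\mathbb EK_t(x-\zeta_1)$, using $\mathbb E\zeta_1=0$.

A *cell* of side $h=2^i$, $i\ge0$, is the product of a dyadic cube of side $h$ with $h^2$ consecutive integers starting at a multiple of $h^2$. Cells are nested or disjoint. Call a cell $I$ *heavy* if $|\mathfrak m|(I)>\lambda|I|$. Sufficiently large cells are not heavy.

Partition the space into the maximal heavy cells and the remaining cells of side one. The heavy cells of this partition have total measure at most $\|\mathfrak m\|_{\mathrm{TV}}/\lambda$. Every cell of the partition satisfies $|\mathfrak m|(I)\le2^{a+2}\lambda|I|$.

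Let $g=\mathfrak m(I)/|I|$ on each cell $I$ of the partition. Then $\|g\|_2^2\le C\lambda\|\mathfrak m\|_{\mathrm{TV}}$. The $L^2$ bound and Chebyshev's inequality give

$$|\{|\mathcal Kg|>\lambda/2\}|\le C\|\mathfrak m\|_{\mathrm{TV}}/\lambda. \tag{C.2}$$

The restriction $b_I$ of $\mathfrak m-g$ to $I$ has total mass zero and variation at most $2|\mathfrak m|(I)$. Let $I$ have side $h$ and initial corner $(s_0,y_0)$, and write $u=t-s_0$. Then $\mathcal Kb_I=0$ for $u\le0$. We bound the remaining values of $u$ in two ranges.

- For $u>2h^2$, subtract $K_u(x-y_0)$ inside the integral, using the zero mass. By (C.1), the $L^1$ norm of $\mathcal Kb_I$ over these times is at most
$$C\|b_I\|_{\mathrm{TV}}\sum_{u>2h^2}(h^2u^{-2}+hu^{-3/2})\le C\|b_I\|_{\mathrm{TV}}.$$
- For $0<u\le2h^2$, exclude the set $I^*$ on which $|x-y_0|\le(\sqrt a+1)h$. It has measure at most $C|I|$. Outside it, $|x-y|>h$ for all points of $I$. By (C.1), the $L^1$ norm there is at most
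$$C\|b_I\|_{\mathrm{TV}}\sum_{1\le u\le2h^2}u^{-1/2}/h\le C\|b_I\|_{\mathrm{TV}}.$$

When $h=1$, the first bound in (C.1) makes the exclusion unnecessary. So we exclude $I^*$ only for heavy cells, at total measure at most $C\|\mathfrak m\|_{\mathrm{TV}}/\lambda$. Off the excluded set, $\mathcal K(\mathfrak m-g)=\sum_I\mathcal Kb_I$ has $L^1$ norm at most $C\|\mathfrak m\|_{\mathrm{TV}}$. Markov's inequality and (C.2) finish the proof. ∎

### C.3 Proof of Proposition 4.2

**Distortion accumulates.** For $1\le j\le L$, put

$$V_j=Z_{j-1}+\zeta_j,\qquad e_j=V_j-Z_j .$$

Let $\mathcal F_j$ be generated by $M_{(j-1)B}$ and the $j$th block of observations. That block is independent of the past, so $V_j=\mathbb E[U_j\mid\mathcal F_j]$. The state $M_{jB}$ is $\mathcal F_j$-measurable, so $\mathbb E[e_j\mid M_{jB}]=0$.

Now $U_j-Z_j=(U_{j-1}-Z_{j-1})+e_j$. The first term has conditional mean zero given $\mathcal F_j$, and the second is $\mathcal F_j$-measurable. Hence, for every linear map $A$,

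$$\mathbb E|A(U_L-Z_L)|^2=\mathbb E|A(U_0-Z_0)|^2+\sum_{j=1}^L\mathbb E|Ae_j|^2. \tag{C.3}$$

In particular, $\sum_j\mathbb E|e_j|^2\le\theta L$ and $\sum_j\mathbb E|\Lambda e_j|^2\le L$.

**The density before rounding is spread out.** Let $f_j(x)=\mathbb E\varphi(x-Z_{j-1})$ be the density of $V_j$. Define signed measures on $\mathbb R^a$ by

$$\mathfrak m_j^{\alpha\beta}(E)=\int_0^1(1-s)\,\mathbb E\big[e_{j,\alpha}e_{j,\beta}\mathbf 1_E(Z_j+se_j)\big]\,ds .$$

Expand $\varphi(x-Z_j-e_j)$ in $e_j$ with integral remainder. The linear term has mean zero, so

$$f_{j+1}=f_j*\varphi-\sum_{\alpha,\beta}(\partial_\alpha\partial_\beta\varphi)*\mathfrak m_j^{\alpha\beta}.$$

Iterating gives

$$f_j(x)=\mathbb E\varphi_j(x-Z_0)-\sum_{\alpha,\beta}\sum_{i=1}^{j-1}\big((\partial_\alpha\partial_\beta\varphi_{j-i})*\mathfrak m_i^{\alpha\beta}\big)(x). \tag{C.4}$$

The second term is a sum of $a^2$ transforms covered by Lemma C.2. Each is applied to a measure on $\mathbb Z\times\mathbb R^a$ of total variation at most $\theta L$.

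Consider the box

$$\mathcal B=\{(j,x):L/2<j\le L,\ |x|\le\sqrt L\}.$$

We have $\mathbb E|Z_0|^2\le\mathbb E|U_0|^2\le CL$, so $|Z_0|\le C\sqrt L$ with probability at least $1/2$. By part 2 of Lemma C.1, the first term of (C.4) is at least $2\lambda$ on $\mathcal B$, where $\lambda=c_1L^{-a/2}$. Also $\lambda|\mathcal B|\ge4c_2L$. The constants $c_1,c_2>0$ do not depend on $\theta$.

By Lemma C.2, the second term exceeds $\lambda$ in absolute value on a set of measure at most $C\theta L/\lambda$. Choose $\theta\le c_2/2$ so small that this is at most $|\mathcal B|/2$. Then

$$\Omega=\{(j,x)\in\mathcal B:f_j(x)\ge\lambda\}\qquad\text{satisfies}\qquad\lambda|\Omega|\ge2c_2L. \tag{C.5}$$

**Covering.** For each state in $\mathcal S_j$ that has positive probability, let $z$ be the corresponding value of $Z_j$. Take the ellipsoid $\{x:|\Lambda(x-z)|^2\le2/c_2\}$, and let $\mathcal C_j$ be the union of these ellipsoids. Then

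$$|\mathcal C_j|\le C|\mathcal S_j|/|\det\Lambda| .$$

If $V_j\notin\mathcal C_j$, then either $M_{jB}\notin\mathcal S_j$ or $|\Lambda e_j|^2>2/c_2$. Therefore

$$\sum_j\mathbb P(V_j\notin\mathcal C_j)\le\theta L+c_2L/2\le c_2L .$$

The uncovered part of $\Omega$ thus has measure at most $c_2L/\lambda$. By (C.5), $\sum_j|\mathcal C_j|\ge c_2L/\lambda$. It follows that $\sum_j|\mathcal S_j|\ge cL^{1+a/2}|\det\Lambda|$. ∎

## D PROOFS FOR THE TWO ALGORITHMS

All expectations in this appendix are conditional on $P$.

### D.1 Proof of Proposition 5.1

The projector onto the range of $(I+\eta XX^\top)R$ equals

$$R+\eta\,\pi_R(XX^\top)+O(\eta^2\|X\|^4).$$

This follows from Taylor's theorem when $\eta\|X\|^2\le1/2$, and from boundedness of $\mathcal G$ otherwise. The map from $\Gamma$ to its projector is smooth, so rounding has error $O(h)$ and conditional bias $O(h^2)$. Also, $\eta_k=1/(\Delta m_k)+O(N^{-2})$.

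Put $x_k=R_k-P$ and $\Xi_k=X_kX_k^\top-\Sigma_P$. These facts give

$$x_k=x_{k-1}+\frac{\pi_{R_{k-1}}P}{m_k}+\frac{\pi_{R_{k-1}}\Xi_k}{\Delta m_k}+u_k+b_k. \tag{D.1}$$

Here $u_k$ is a martingale difference with $\|u_k\|\le Ch$, and $\|b_k\|\le C(1+\|X_k\|^4)/N^2$.

We have $\|\pi_{R_{k-1}}P\|\le\|x_{k-1}\|$. The martingale increments in (D.1) have $L^4$ norm $O(1/N)$, and $\|x_0\|_{L^4}=O(N^{-1/2})$ by (A.6). Since $\sum_k1/m_k\le C$, the discrete Gronwall inequality and Burkholder's inequality give

$$\mathbb E\max_k\|x_k\|^4\le CN^{-2}. \tag{D.2}$$

Multiply (D.1) by $m_k$ and telescope, using $\pi_P\Sigma_P=0$:

$$\begin{aligned}
m_kx_k-\frac{\pi_PT_k}{\Delta}={}&\Big(\nu x_0-\frac{\pi_PT_0}{\Delta}\Big)+\sum_{i\le k}(x_{i-1}+\pi_{R_{i-1}}P)+\sum_{i\le k}m_ib_i\\
&+\frac1\Delta\sum_{i\le k}(\pi_{R_{i-1}}-\pi_P)\Xi_i+\sum_{i\le k}m_iu_i .
\end{aligned}$$

We bound the $L^2$ norm of the maximum over $k$ for each term.

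- The first term is $O(1+Nh)$ by (A.6).
- The second has summands of norm at most $\|x_{i-1}\|^2$ by (A.1). It is $O(1)$ by (D.2).
- The third is $O(1)$ by the bound on $b_i$.
- The fourth is a martingale with increment second moments $O(1/N)$. It is $O(1)$ by Doob's inequality.
- The fifth is $O(N^{3/2}h)$, again by Doob's inequality.

Compare with the second bound in (A.6), and divide by $m_k\ge\rho N$. ∎

### D.2 Proof of Proposition 5.2

**State count.** Fix $Z\in\mathcal N$ and $\ell\le\log N$. Each tangent coordinate has at most $CN\ell^{1-s}/\delta$ possible values. Each other coordinate has at most $C\ell\sqrt N/\delta$. Since $p(1-s)+q-p\le-2$, the number of states is at most

$$1+CN^{p/2}\sum_{\ell\ge1}\ell^{-2}(N/\delta)^p(\sqrt N/\delta)^{q-p}\le CN^{p+q/2}\delta^{-q}.$$

**Rounding errors.** Put $e_k=\widetilde A_k-A_k$ before failure, and $e_k=0$ from the failure time onward. These are martingale differences. Before failure,

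$$\|e_k\|\le C\delta,\qquad \|\pi_{Z_k}e_k\|\le C\delta\ell_k^s/\sqrt N .$$

Let $E_k=\sum_{i\le k}e_i$, with $E_{-1}=0$, and let $W'=\max_k\|E_k\|$. The maximal Azuma inequality gives $\mathbb P(W'>t\delta\sqrt N)\le Ce^{-ct^2}$. Together with (A.5), this shows that

$$V=1+(W+W')/\sqrt N$$

has bounded moments of every fixed order.

Up to and including the failure time, $A_k=T_k^\circ+E_{k-1}$. Hence $\|A_k-m_k\Delta P^\circ\|\le V\sqrt N$. The choice of $Z_k$ then gives

$$\ell_k\le CV,\qquad \|Z_k-P\|\le CV/\sqrt N .$$

For a small constant $c_3$, no failure occurs on $\mathcal A=\{V\le c_3\log N\}$, and $\mathbb P(\mathcal A^c)\le Ce^{-c\log^2N}$. By (A.1), $\|\pi_Pe_k\|\le C\delta V^s/\sqrt N$ for all $k$. Doob's inequality now gives

$$\mathbb E\max_k\|\pi_PE_k\|^2\le4\sum_k\mathbb E\|\pi_Pe_k\|^2\le C\delta^2. \tag{D.3}$$

**Projector error.** On $\mathcal A$,

$$\widetilde A_k=T_k^\circ+E_k=m_k\Delta P^\circ+O(\sqrt N\log N).$$

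Its eigengap is therefore at least $cN$, and both $\widehat P_k$ and $Q_k$ are within $o(1)$ of $P$. Apply (A.4), noting that $[\widetilde A_k,Q_k]=[E_k,Q_k]$. With (A.1) and (A.6), this gives

$$\|\widehat P_k-Q_k\|\le\frac CN\|\pi_{Q_k}E_k\|\le\frac CN\Big(\|\pi_PE_k\|+\frac{W'W}{N}\Big).$$

By (D.3) and Cauchy–Schwarz, the maximum of the right side has second moment at most $C\delta^2/N^2$. Off $\mathcal A$ the loss is bounded. ∎

## E PROOF OF THE MAIN THEOREM

For $S\le N^K$, the function $\psi_N(S)$ is bounded below by a fixed negative power of $N$. Superpolynomially small terms can therefore be absorbed. Since $\mathcal E^-\le\mathcal E^+$, Lemma A.2 reduces the theorem to an upper bound on $\mathcal E^+$ and a lower bound on $\mathcal E^-$.

### E.1 Upper bounds

Choose sufficiently large constants $C_3$ and $C_4$.

- If $S<C_3N^p$, store a point nearest to $Q_0$ in a net of at most $S$ points and covering radius $CS^{-1/p}$. Never update it. By (A.6), the error is at most $C(S^{-2/p}+N^{-1})$.
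- If $C_3N^p\le S<C_4N^{p+q/2}$, use Proposition 5.1 with $h$ of order $S^{-1/p}$ and $h\le1/N$. The error is at most $C(N^{-2}+NS^{-2/p})$.
- Otherwise, use Proposition 5.2 with $\delta=(C_4N^{p+q/2}/S)^{1/q}$. The error is at most $CN^{-1}(N^p/S)^{2/q}$.

In each range, the bound is at most $C\psi_N(S)$.

### E.2 Lower bounds

Take any $S$-state algorithm, and put

$$\varepsilon=\max_k\mathbb E\|\widehat P_k-Q_k\|^2+e^{-N^{1/4}}.$$

The projector $Q_0$ is uniform on $\mathcal G$. Given the seed, $\widehat P_0$ takes at most $S$ values. Balls of radius $cS^{-1/p}$ around these values cover at most half of $\mathcal G$. Hence

$$\varepsilon\ge cS^{-2/p}. \tag{E.1}$$

For the other two bounds, we may assume $\varepsilon\le1/N$. Put $k=BL$. By averaging, fix a seed for which

$$\varepsilon_k+\varepsilon_n+\frac1L\sum_{j=1}^L\varepsilon_{jB}\le3\varepsilon .$$

Apply Proposition 4.1, the first bound in (A.6), and Markov's inequality in $P$. There is a set $\mathcal G'\subset\mathcal G$ of measure at least $1/2$ on which

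$$\mathbb E_P\|\pi_PD\|^2\le CN^2\varepsilon,\qquad \mathbb E_P\|D\|^2\le CN^3\varepsilon,\qquad \frac1L\sum_{j=1}^L\mathbb E_P\|\widehat P_{jB}-P\|^2\le\frac CN. \tag{E.2}$$

Given $P$ and $M_k$, the matrix $T'$ is independent of $T_k$. Conditional expectation given $M_k$ therefore estimates any linear function of $T_k$ at least as well as $T'$ does. So the first two bounds in (E.2) also hold with $U_L-Z_L$ in place of $D$, for either choice of $\mathcal V$.

Define

$$\mathcal S_j(P)=\{m:\|g_{jB}(m)-P\|\le C_5/\sqrt N\}.$$

For large $C_5$ and $P\in\mathcal G'$, the last bound in (E.2) verifies the third hypothesis of Proposition 4.2. Each state belongs to $\mathcal S_j(P)$ for a set of $P$ of measure at most $CN^{-p/2}$. Thus

$$\int_{\mathcal G}\frac1L\sum_{j=1}^L|\mathcal S_j(P)|\,dP\le CSN^{-p/2}. \tag{E.3}$$

**Tangent coordinates.** Suppose $\varepsilon\le c/N$, with $c$ small. Take $\mathcal V=\mathcal T_P$ and $\Lambda=(C_6N\varepsilon)^{-1/2}I$, with $C_6$ large. The first bound in (E.2) verifies the other two hypotheses of Proposition 4.2. Integrate its conclusion over $\mathcal G'$ and use (E.3):

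$$SN^{-p/2}\ge cN^{p/2}(N\varepsilon)^{-p/2}.$$

Consequently, in all cases,

$$\varepsilon\ge c\min\{N^{-1},\ NS^{-2/p}\}. \tag{E.4}$$

**All traceless coordinates.** Suppose $\varepsilon\le c/N^2$, with $c$ small. Take $\mathcal V=\mathcal H$. Let $\Lambda$ multiply by $(C_6N\varepsilon)^{-1/2}$ on $\mathcal T_P$ and by $(C_6N^2\varepsilon)^{-1/2}$ on its orthogonal complement. The first two bounds in (E.2) verify the hypotheses, and

$$SN^{-p/2}\ge cN^{q/2}(N\varepsilon)^{-p/2}(N^2\varepsilon)^{-(q-p)/2}=cN^{p/2}(N\varepsilon)^{-q/2}.$$

Consequently, in all cases,

$$\varepsilon\ge c\min\{N^{-2},\ N^{-1}(N^p/S)^{2/q}\}. \tag{E.5}$$

Apart from the constants, the maximum of the right sides of (E.1), (E.4) and (E.5) is $\psi_N(S)$. This proves Theorem 3.1. ∎

Corollary 3.2 follows from Table 1 with $K=p+q$. For $S_N>N^{p+q}$, use that all three criteria are nonnegative and nonincreasing in $S$. ∎
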